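# Knowing When to Increase the Scope: Convex Black-Box Optimization with Unknown Effective Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Subspace embeddings make black-box optimization feasible in very high dimensions, but their target dimension must match an effective dimension $d_e$ that the user does not know. Nested embeddings replace the guess by a growth strategy. It has been unclear whether any strategy can match the regret of an optimizer that is told the active variables. This paper shows that for convex objectives the best known such bound is attainable, up to logarithmic factors. The main tool is a no-plateau theorem for randomly shifted nested subspaces. It turns any low-dimensional convex bandit algorithm into one that adapts to $d_e$ with the same exponent. The resulting regret over $T$ noisy evaluations is $\tilde O(d_e^{3/2}\sqrt T)$, with no dependence on the input dimension, whereas generic model selection gives $\tilde O(d_e^{3}\sqrt T)$. The guarantee extends to rotated and approximate active subspaces. A second argument gives the same rate for adversarial sequences of sparse convex objectives. For general Lipschitz objectives, such adaptation is impossible.

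## 1 Introduction

Process control, policy search and system tuning often expose hundreds of parameters, of which few matter. Embedding methods exploit this by searching a random low-dimensional subspace [2, 3, 4]. If the subspace is too small, it misses the optimum. If it is too large, evaluations are wasted.

BAxUS [1] addresses the dilemma with nested subspaces that grow during the run. Its schedule aims at the full input dimension $D$, and its convergence guarantee is asymptotic. Its authors ask for data-driven growth strategies and for extensions to combinatorial domains.

The natural data-driven rule is to grow the subspace only while growing helps. The obstacle is a *plateau*: the best attainable value may stay constant over many dimensions and then drop. Checking for a later drop is expensive when none exists. This is why general model selection methods for bandits square the leading coefficient of the regret.

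We show that for convex objectives this cost can be avoided. No smoothness, strong convexity or minimal effect size is assumed. The contributions are as follows.

1. We prove that randomly *shifted* nested subspaces have no plateaus. Adding $m$ dimensions closes a fraction $\tilde\Omega(m/d_e)$ of the remaining gap. This is false for subspaces through the origin.
2. We give an algorithm, ShiNeS (**shi**fted **ne**sted **s**ubspaces), that converts any regret bound $\Gamma d^\alpha$ in dimension $d$ into $\tilde O(\Gamma d_e^\alpha)$, without knowing $d_e$ and independently of $D$. It satisfies an oracle inequality for every convex objective.
3. We prove that expected regret $O(d_e^{3/2}\sqrt T\log^2T)$ is attainable for all $d_e$ simultaneously when the objective changes adversarially. This also covers submodular objectives on $\{0,1\}^D$.

Section 2 gives the setting and related work. Section 3 presents the embedding and the algorithm, and Section 4 treats changing objectives. Section 5 shows the limits of adaptation, and Section 6 concludes. Proofs are in the appendices.

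## 2 Background

Let $\mathcal X=[-1,1]^D$ and let $f:\mathcal X\to[0,1]$ be continuous and convex, with minimum $f^*$. In round $t\le T$ the optimizer selects $x_t$ and observes $f(x_t)+\varepsilon_t$. Given the past and $x_t$, the noise is centered and 1-sub-Gaussian. The regret is
$$\mathrm{Reg}_T=\sum_{t=1}^T\big(f(x_t)-f^*\big).$$
By convexity, the average query is suboptimal by at most $\mathrm{Reg}_T/T$.

A subspace $E$ is *active* if $f(x)$ depends only on the orthogonal projection of $x$ onto $E$. We call $f$ *$d_e$-sparse* if it depends on at most $d_e\ge1$ coordinates. Throughout, $T\ge3$, $\delta\in(0,\frac12)$, and $C$ denotes absolute constants. The notation $\tilde O$ hides powers of $\log(T/\delta)$.

**Random embeddings.** REMBO [2], HeSBO [3] and ALEBO [4] fix the target dimension in advance. The HeSBO matrix $S\in\{0,\pm1\}^{N\times D}$ gives each input coordinate an independent uniform bin and sign. Cartis et al. [5] bound the success probability of random affine subspaces. DSEBO [6] grows nested Gaussian subspaces according to the observed improvement, but its regret bound retains the approximation errors of the visited subspaces as unknown terms.

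**Convex bandits.** Fokkema et al. [7, Theorem 2] achieve regret $d^{3/2}\sqrt T\,\mathrm{polylog}(T,d,1/\delta)$, with probability $1-\delta$, for a fixed convex function with values in $[0,1]$ on any convex body in $\mathbb R^d$. Bakhtiari et al. [8] recently reached this rate for adversarial losses. See [9] for lower bounds.

**Low-dimensional structure.** For smooth convex functions of known sparsity, Wang et al. [10] obtain errors $T^{-1/4}$ and $T^{-1/3}$, with logarithmic dependence on $D$. Lattimore [11] obtains regret of order $D\sqrt T$, up to logarithms, for ridge functions. The closest precedent for our results is due to Lattimore, Crammer and Szepesvári [12], who adapt to unknown sparsity for *linear* objectives on the cube. There the coordinates can be optimized separately, which fails for convex functions.

**Model selection.** Given algorithms with candidate bounds $C_j\sqrt T$, corralling [13] and regret balancing [14] guarantee about $C_j^2\sqrt T$ for the first valid $j$. This loss is unavoidable in general, even for nested linear models [15, 16]. Combined with Gaussian embeddings and [7], these methods give $d_e^3\sqrt T$.

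## 3 The ShiNeS algorithm

The algorithm optimizes over several random subspaces of dimensions $d$ and $2d$ in parallel. It doubles $d$ when their observed performance differs significantly. The analysis needs only that the set of good points contains a section of the box of small codimension.

**Definition 1 (Complexity).** Let $\kappa\ge1$. A function $f$ has *complexity at most $\kappa$ at level $v$* if there are a subspace $E$ and a point $a\in\mathcal X$ such that
$$\dim E+\|a\|_2^2\le\kappa\qquad\text{and}\qquad f\le v\ \text{ on }\ \mathcal X\cap(a+E^\perp).$$

Taking $a$ to be a minimizer $x^*$ gives the following cases.

| Objective | Level | Complexity at most |
|---|---|---|
| $d_e$-sparse | $f^*$ | $2d_e$ |
| Active subspace of dimension $d_e$, any orientation | $f^*$ | $d_e+\Vert x^*\Vert_2^2$ |
| Uniformly within $\epsilon$ of such a function | $f^*+2\epsilon$ | $d_e+\Vert x^*\Vert_2^2$ |
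| Arbitrary | $f^*$ | $2D$ |

### 3.1 The shifted nested embedding

**Definition 2 (Shifted nested embedding).** Let $L\ge1$ and $\sigma^2=1/(32L)$. Draw independent standard Gaussian vectors $z,g_1,g_2,\dots\in\mathbb R^D$, and set
$$\mathcal X_d=\mathcal X\cap\big(\sigma z+\mathrm{span}(g_1,\dots,g_d)\big),\qquad V_d=\min_{\mathcal X_d}f,$$
with $V_d=\infty$ if $\mathcal X_d$ is empty.

**Theorem 1 (No plateaus).** *Let $f$ be convex and of complexity at most $\kappa$ at level $v$. Put $K=230\kappa L$ and $p=6De^{-L}$.*

*(a) If $d\ge K$, then $V_d\le v$ with probability at least $1-p$.*

*(b) If $d\ge0$ and $32L\le m\le K$, there is a random variable $V_d'$ with the law of $V_d$ such that, with probability at least $1-p$,*
$$V_{d+m}-v\le\Big(1-\frac m{3K}\Big)(V_d'-v).$$

Part (a) is a standard least-squares construction, as in [17]. Part (b) is the new statement. It resembles the linear rate of random pursuit [18], but it involves no condition number. Its proof contracts a Gaussian toward the optimum, an idea from kernel and second-order bandit methods [19, 20]. We show that the contraction can be realized *inside* the added random directions.

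The shift is essential.

**Proposition 1 (Centered embeddings have plateaus).** *Consider a random linear subspace of dimension at most $d_e/4$ whose law is invariant under coordinate sign changes, as in [1–4]. Let $f(x)=\max_{j\le d_e}(1-x_j)/2$, so $f^*=0$. With probability at least $1-e^{-(d_e-1)/8}$, the minimum of $f$ over the subspace within $\mathcal X$ is $f(0)=\frac12$.*

### 3.2 Growth strategy

**Definition 3 (Base optimizer).** Let $\alpha\ge1$ and $\Gamma\ge\sqrt{8T\log(8T/\delta)}$. An *$(\alpha,\Gamma)$-optimizer* has regret at most $\Gamma d^\alpha$ over $T$ rounds, with probability at least $1-\delta/(4T)$, for every continuous convex $[0,1]$-valued function on every polytope of dimension at most $d$.

Set $N=\lceil5200\,T^6/\delta\rceil$ and $L=\lceil C_0\log(T/\delta)\rceil$, where $C_0$ is a sufficiently large absolute constant. The first step of the algorithm replaces $D$ by $N$, which enters the regret only through its logarithm.

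> **Algorithm 1: ShiNeS**
>
> **Input:** $T$, $\delta$, and an $(\alpha,\Gamma)$-optimizer.
>
> 1. Draw a HeSBO matrix $S$. Define $F(w)=f\big((1-\frac1T)S^\top w\big)$ on $[-1,1]^N$.
> 2. Draw $L$ independent shifted nested embeddings $(\mathcal X^i_d)_d$ of $[-1,1]^N$. Set $d\gets32L$. If some $\mathcal X_0^i$ is empty, act arbitrarily.
> 3. Start $2L$ fresh copies of the base optimizer for $F$, one on each $\mathcal X_d^i$ and one on each $\mathcal X_{2d}^i$.
> 4. Perform sweeps, giving each copy one evaluation per sweep. Stop after the first sweep at which the summed observations of two copies differ by more than $3\Gamma(2d)^\alpha$.
> 5. Set $d\gets2d$ and return to step 3.
>
> Terminate as soon as $T$ evaluations have been made.

**Theorem 2 (Adaptation without loss in the exponent).** *Let $f$ be convex and of complexity at most $\kappa$ at level $f^*+\eta$. With probability at least $1-\delta$, ShiNeS satisfies*
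$$\mathrm{Reg}_T\le(1+2^\alpha)\,\eta T+C_\alpha\,\Gamma\kappa^\alpha\log^{\alpha+2}(T/\delta),$$
*where $C_\alpha$ depends only on $\alpha$. If $\eta=0$ and $\kappa\le T$, then on the same event the target dimension never exceeds $C\kappa\log(T/\delta)$.*

The algorithm is given neither $\kappa$ nor $\eta$, so the bound holds for the best pair. It runs in time polynomial in $D$, $T$ and $1/\delta$ whenever the base optimizer does. Any improvement of the exponent $\alpha$ carries over automatically.

The optimizer of [7] has $\alpha=3/2$ and $\Gamma=\tilde O(\sqrt T)$. Its logarithms in $d$ can be absorbed because the bound is trivial for $d>T$.

**Corollary 1.** *With this base optimizer, $\mathrm{Reg}_T\le4\eta T+\tilde O(\kappa^{3/2}\sqrt T)$ with probability at least $1-\delta$. In particular, the regret is $\tilde O(d_e^{3/2}\sqrt T)$ on every $d_e$-sparse convex function, for every $D$. It is $\tilde O(D^{3/2}\sqrt T)$ on every convex function.*

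## 4 Changing objectives and combinatorial domains

Now an adversary fixes convex functions $f_1,\dots,f_T:\mathcal X\to[0,1]$ in advance. The observation in round $t$ lies in $[0,1]$ and has conditional mean $f_t(x_t)$. The regret is $\sum_tf_t(x_t)-\min_x\sum_tf_t(x)$.

The analysis of ShiNeS does not apply here. An optimizer may outperform every fixed point of its subspace, so its losses no longer reveal the value of that subspace. Nevertheless, the rate is unchanged.

**Theorem 3 (Adversarial objectives).** *For every $D$ and $T$ there is a single randomized algorithm with the following property. For every $d_e\ge1$, if $f_1,\dots,f_T$ are convex and depend only on a common set of $d_e$ coordinates, then*
$$\mathbb E\,\mathrm{Reg}_T\le C\,d_e^{3/2}\sqrt T\log^2T.$$

Up to logarithms, this is the bound that [8] gives when the coordinates are known.

The proof uses minimax duality and information-theoretic regret analysis [21, 22, 23]. The Bayesian algorithm maintains nested coordinate subspaces, adding a coordinate once its posterior probability of being active reaches $\frac12$. Two observations drive the analysis. Any dependence on the remaining coordinates produces information. Also, the expensive part of exploration can be charged to the entropy of the optimum *within the current subspace*.

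**Corollary 2 (Submodular objectives).** *The bound of Theorem 3 also holds for submodular $f_t:\{0,1\}^D\to[0,1]$ that depend on a common set of $d_e$ elements.*

Indeed, as in [24], apply Theorem 3 to the Lovász extensions $x\mapsto\mathbb E f_t(\{j:x_j>U\})$, where $U$ is uniform on $[0,1]$. They are convex on $[0,1]^D$, depend on the same coordinates, and agree with $f_t$ at the vertices. Playing the random set gives an unbiased observation.

## 5 Limits of adaptation

The norm in Definition 1 cannot be dropped. A linear function of $n$ coordinates has a one-dimensional active subspace, yet such functions force regret $\Omega(n\sqrt T)$ for $T\ge n^2$ [25, Chapter 24].

Nor can convexity be replaced by Lipschitz continuity. The next statement adapts the lower bound arguments for unknown smoothness in [26, 27].

**Proposition 2.** *Consider $[0,1]$-valued functions that are 1-Lipschitz in $\|\cdot\|_\infty$, standard Gaussian noise, and $T\ge2^{17}$. Suppose an algorithm has expected regret at most $B\in[1,T]$ on every 1-sparse function. Then for each $2\le k\le D$, its expected regret on some $k$-sparse function is at least $T(2B)^{-1/(k+1)}/32$.*

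With known coordinates, the optimal rate is $T^{1-1/(k+2)}$ up to logarithms [28]. An algorithm attaining it for $k=1$ has exponent at least $1-\frac2{3(k+1)}$, which is strictly worse for every $k\ge2$.

## 6 Discussion

For convex objectives on a box, the effective dimension need not be guessed. After a random shift, the improvement obtained by doubling the target dimension controls the whole remaining gap.

The results have limits. They do not cover the multimodal objectives common in Bayesian optimization, and Proposition 2 shows that some restriction is necessary. The constants are large, and no experiments are reported. Theorem 3 is an existence result for axis-aligned subspaces. An efficient version, and one for rotated subspaces, remain open.

## A Theoretical foundation for the shifted embedding

In Appendices A and B, $\|\cdot\|$ is the Euclidean norm. We use three standard bounds, valid for $x>0$:

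- A standard Gaussian vector in $\mathbb R^n$ has norm above $\sqrt n+\sqrt{2x}$ with probability at most $e^{-x}$.
- Its squared norm is below $n-2\sqrt{nx}$ with probability at most $e^{-x}$.
- For $n\le d$, a standard Gaussian $n\times d$ matrix has least singular value below $\sqrt d-\sqrt n-\sqrt{2x}$ with probability at most $e^{-x}$ [29].

**Normalization.** Given $(E,a)$ as in Definition 1, enlarge $E$ by $a$ and by every coordinate vector $e_j$ with $|a_j|>\frac12$. This only shrinks the section, and now $\dim E\le5\kappa$. Let $P$ be the orthogonal projection onto $E$, and $P^\perp=I-P$. Vectors in $E^\perp$ vanish on the coordinates just added, so
$$y\in E^\perp,\ \|y\|_\infty\le\tfrac12\quad\Longrightarrow\quad a+y\in\mathcal X\ \text{ and }\ f(a+y)\le v.\tag{1}$$
Moreover, with probability at least $1-e^{-L}$,
$$\|a\|/\sigma\le\sqrt{32\kappa L},\qquad\|Pz\|\le(\sqrt5+\sqrt2)\sqrt{\kappa L}.\tag{2}$$

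### A.1 A Gaussian subspace contains a shifted Gaussian

**Lemma 1.** *Let $B$ be a standard Gaussian $D\times m$ matrix, $m\ge2$, and let $h\in\mathbb R^D$. On an extended probability space there is $\xi\sim\mathcal N(0,I)$, constructed measurably in $h$, with the following property. If $\|h\|\le\sqrt m/2$, then $h+\xi\in\mathrm{range}(B)$ with probability at least $1-3e^{-m/32}$.*

*Proof.* Write $h=\|h\|u$ with $\|u\|=1$. The vector $b=B^\top u$ is independent of $B_\perp=(I-uu^\top)B$. Draw an independent $\xi_0\sim\mathcal N(0,1)$ and let $s=\|h\|+\xi_0$.

If $|s|\le\|b\|$, choose a unit vector $\omega=\omega(b,s)$ with $\langle b,\omega\rangle=s$. Otherwise let $\omega=e_1$. Given $(b,\xi_0)$, the vector $B_\perp\omega$ is standard Gaussian on $u^\perp$. Hence $\xi=\xi_0u+B_\perp\omega$ is standard Gaussian.

In the first case, $B\omega=su+B_\perp\omega=h+\xi$. That case occurs unless $\|b\|<\frac34\sqrt m$ or $|\xi_0|>\frac14\sqrt m$. These events have probabilities at most $e^{-m/32}$ and $2e^{-m/32}$. ∎

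### A.2 Proof of Theorem 1

Let $A=[g_1,\dots,g_d]$.

**Part (a).** Let $y$ be the least-norm solution of $PAy=a/\sigma-Pz$. With probability at least $1-2e^{-L}$, (2) and the singular value bound give
$$\|y\|\le\frac{\sqrt{32}+\sqrt5+\sqrt2}{\sqrt{230}-\sqrt5-\sqrt2}<1.$$
We have $\sigma(z+Ay)=a+\sigma P^\perp(z+Ay)$. Given $(Pz,PA)$, the last term is centered Gaussian with covariance $\sigma^2(1+\|y\|^2)P^\perp$. Its sup-norm exceeds $\frac12$ with probability at most $2De^{-2L}$. Now apply (1).

**Part (b).** Put $\lambda=m/(3K)\le\frac13$ and $\tau^2=2\lambda-3\lambda^2$, so that $\lambda\le\tau^2\le2\lambda$. Define
$$h=\frac\lambda\tau\Big(\frac a\sigma-2Pz\Big).$$
Under (2), $\|h\|\le13\sqrt{\lambda\kappa L}\le\sqrt m/2$.

Conditionally on $(z,A)$, apply Lemma 1 to $B=[g_{d+1},\dots,g_{d+m}]$. The conditional law of $\xi$ is always $\mathcal N(0,I)$, so $\xi$ is independent of $(z,A)$. Set
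$$z'=\frac{P\big((1-2\lambda)z+\tau\xi\big)}{1-\lambda}+\frac{P^\perp(z+\tau\xi)}{\sqrt{1+\tau^2}}.$$
Since $(1-2\lambda)^2+\tau^2=(1-\lambda)^2$, the vector $z'$ is standard Gaussian and independent of $A$. Thus the minimum $V_d'$ of $f$ on $\mathcal X_d'=\mathcal X\cap(\sigma z'+\mathrm{range}\,A)$ has the law of $V_d$.

Write $\sqrt{1+\tau^2}-(1-\lambda)=\beta\lambda$, where $0\le\beta\le2$. Comparing components in $E$ and $E^\perp$ gives
$$\sigma z+\sigma\tau(h+\xi)=(1-\lambda)\sigma z'+\lambda\hat x,\qquad\hat x=a+\beta\sigma P^\perp z'.\tag{3}$$
Each coordinate of $\beta\sigma P^\perp z'$ has variance at most $1/(8L)$. By (1), we have $\hat x\in\mathcal X$ and $f(\hat x)\le v$, except with probability $2De^{-L}$. Also $h+\xi\in\mathrm{range}\,B$, except with probability $4e^{-L}$.

When both hold, (3) yields
$$(1-\lambda)\mathcal X_d'+\lambda\hat x\subseteq\mathcal X_{d+m}.$$
Convexity gives $V_{d+m}\le(1-\lambda)V_d'+\lambda v$. ∎

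### A.3 Proof of Proposition 1

We have $f(x)<\frac12$ exactly when the first $d_e$ coordinates of $x$ are positive. By Schläfli's bound on hyperplane arrangements, a subspace of $\mathbb R^{d_e}$ of dimension at most $d$ meets at most $2\sum_{i<d}\binom{d_e-1}i$ open orthants. By sign symmetry, it meets the positive orthant with probability at most $\mathbb P(\mathrm{Bin}(d_e-1,\frac12)\le d-1)$. For $d\le d_e/4$, Hoeffding's inequality bounds this by $e^{-(d_e-1)/8}$. ∎

## B Regret of ShiNeS

### B.1 Removing the input dimension

**Lemma 2.** *Suppose $f$ has complexity at most $\kappa\le T$ at level $v$. With probability at least $1-\delta/4$, the function $F$ of Algorithm 1 has complexity at most $7\kappa$ at level $v+1/T$.*

*Proof.* Normalize $(E,a)$ as in Appendix A and let $\zeta=1/(10T^2)$. We first show that, with the stated probability,
$$\|P(S^\top Sa-a)\|\le\zeta,\qquad\|Sa\|_\infty\le1+\zeta.\tag{4}$$
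For a unit vector $u$, expanding over the random signs gives $\mathbb E(\langle Su,Sa\rangle-\langle u,a\rangle)^2\le2\|a\|^2/N$. Summing over an orthonormal basis of $E$, the first norm in (4) has second moment at most $10T^2/N$.

For a bin $b$, write $(Sa)_b^2=q_b+o_b$ with $q_b=\sum_{j\in b}a_j^2$, and let $c_b=\sum_{i\ne j\in b}a_i^2a_j^2$. Since $|a_j|\le1$, we have $q_b^2\le q_b+c_b$ and hence $q_b\le1+c_b$. Furthermore,
$$\mathbb E\sum_bc_b\le T^2/N,\qquad\mathbb E\sum_bo_b^2=2\,\mathbb E\sum_bc_b.$$
The second bound in (4) holds if all $c_b$ and $|o_b|$ are at most $\zeta$. By Markov's inequality, (4) fails with probability at most $13T^2/(N\zeta^2)\le\delta/4$.

Assume (4). Let $a'=Sa/(1+\zeta)\in[-1,1]^N$ and $E'=S(E)$. Since $a\in E$, we have $\|a'\|^2\le\|a\|^2+\zeta\|a\|\le2\kappa$. Also $\dim E'\le5\kappa$.

Take $w\in[-1,1]^N$ with $w-a'\perp E'$, and put $x=S^\top w\in\mathcal X$. Then $Px=PS^\top a'$, so $e=P(x-a)$ has norm at most $\rho:=2\zeta\sqrt T\le1/(5T)$. Define
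$$x'=a+(1-2\rho)(x-e-a)\in a+E^\perp.$$
If $|a_j|>\frac12$, then $x'_j=a_j$. Otherwise $|x_j'|\le\rho+(1-2\rho)(1+\rho)\le1$. So $x'\in\mathcal X$ and $f(x')\le v$.

Finally, $\|x-x'\|_\infty\le5\rho\le1/T$. Therefore $(1-\frac1T)x=(1-\frac1T)x'+\frac1Tx''$ for some $x''\in\mathcal X$, and convexity gives $F(w)\le v+1/T$. ∎

### B.2 Proof of Theorem 2

The regret bound is trivial if $\kappa>T$. Otherwise put
$$v=f^*+\eta+1/T,\qquad K=1610\kappa L,\qquad B_d=\Gamma(2d)^\alpha,\qquad\lambda_d=d/(3K).$$
Call the evaluations made with a given $d$ a *phase*. There are $J=O(\log T)$ scheduled values $d<K$. Let $V^i_d$ be the minimum of $F$ on $\mathcal X_d^i$, and let $M_d$ be a median of its law given $S$.

**The good event.** With probability at least $1-\delta$, all of the following hold.

1. The conclusion of Lemma 2 holds at level $v$.
2. All $\mathcal X_0^i$ are nonempty, and $V_d^i\le v$ for all $i$ and all $d\ge K$.
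3. For each scheduled $d<K$, some $i$ has $V_d^i\ge M_d$, and some $i'$ has $V_{2d}^{i'}\le(1-\lambda_d)M_d+\lambda_dv$.
4. At all times, every copy in phase $d$ has regret at most $B_d$ on its own domain, and its summed noise is at most $\Gamma/2$ in absolute value.

Item 1 fails with probability at most $\delta/4$. Given item 1, let $p=6Ne^{-L}$. Item 2 fails with probability at most $2Lp$, by the Gaussian tail bound, Theorem 1(a) and nestedness.

For a single $i$, the two events in item 3 have probabilities at least $\frac12$ and $\frac12-p\ge\frac14$, by Theorem 1(b). So item 3 fails with probability at most $2J(3/4)^L$. For large $C_0$, items 2 and 3 together contribute at most $\delta/4$.

At most $T$ copies are ever queried. Instantaneous regrets are nonnegative, so Definition 3 also bounds every prefix of a run. Together with the maximal sub-Gaussian inequality, this shows that item 4 fails with probability at most $\delta/2$.

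On the good event, after $n$ sweeps a copy whose domain has minimum $V$ has summed observations in
$$[\,nV-B_d/2,\ nV+3B_d/2\,].\tag{5}$$

**Phases with $d<K$.** Let $V^+$ and $V^-$ be the largest and smallest of the $2L$ minima. Item 3 gives $V^-\le(1-\lambda_d)V^++\lambda_dv$, that is,
$$V^+-v\le(V^+-V^-)/\lambda_d.$$
If the test does not fire after sweep $n$, then (5) gives $n(V^+-V^-)\le5B_d$. The phase has at most one sweep after the last such $n$. Hence the sum of $F-v$ over its queries is at most
$$2L\,(5B_d/\lambda_d+B_d+1)\le42\cdot2^\alpha L\,\Gamma K d^{\alpha-1}\le42\cdot2^\alpha L\,\Gamma K^\alpha.$$

**Phases with $d\ge K$.** All minima lie in $[f^*,v]$, so the sum of $F-v$ over the phase is at most $2LB_d$. The first such phase has $d<2K$.

If one of these phases ends by the test after $n$ sweeps, then (5) forces $B_d<n(v-f^*)$. The bound for the next phase therefore satisfies
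$$2LB_{2d}\le2^\alpha\,(2Ln)\,(v-f^*),$$
where $2Ln$ is the length of the phase that ended. Together these phases contribute at most $2L\Gamma(4K)^\alpha+2^\alpha T(v-f^*)$.

Adding both cases and $T(v-f^*)=\eta T+1$ proves the regret bound. If $\eta=0$, then $n(v-f^*)\le1<B_d$. So the test never fires once $d\ge K$, and the target dimension stays below $4K$. ∎

## C Proof of Theorem 3

### C.1 Reduction to a Bayesian problem

Write $k=d_e$. We may assume $k\le T$. A HeSBO embedding with $N=T^3$ bins separates the active coordinates except with probability $1/T$. At an additive cost of 1, we may thus assume $D=N$. We replace each observation by a Bernoulli draw with that mean, so the feedback is a bit with mean $f_t(x_t)$.

At another additive cost of 1, replace $f_t$ by $\tilde f_t(x)=f_t((1-\frac1T)x)$. With $\pi(x)=\max\{1,\|x\|_\infty\}$, define on $\mathbb R^N$
$$H_t(x)=\tilde f_t\big(x/\pi(x)\big),\qquad e_t=\pi H_t+T(\pi-1).$$
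The function $e_t$ is convex and equals $\tilde f_t$ on the cube [7, Lemma 4]. Since $0\le e_t\le1+(T+1)\|x\|_\infty$, it is $(T+1)$-Lipschitz in $\|\cdot\|_\infty$. To *play* $x\in\mathbb R^N$ means to query $\tilde f_t$ at $x/\pi(x)$. This has loss $H_t(x)\le e_t(x)$.

An instance consists of an active set $\mathcal I$, of size $1\le k\le T$, and the sequence $(\tilde f_t)$. By Arzelà–Ascoli, the instances with a given $\mathcal I$ have a finite $T^{-3}$-net in the uniform norm. Coupling the feedback bits shows that passing to the net changes the expected regret of any algorithm by at most 1.

The expected regret vectors of randomized algorithms on this finite set form a convex set. By the separating hyperplane theorem, it suffices to give, for each finitely supported prior, an algorithm with
$$\mathbb E\,\mathrm{Reg}_T\le C\sqrt T\log^2T\;\mathbb E\,k^{3/2}.\tag{6}$$
Here $k$ is random, which is what makes the resulting algorithm adaptive.

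Let $x^*$ minimize $\sum_t\tilde f_t$ among the points of the cube that are supported on $\mathcal I$ and have coordinates in $T^{-2}\mathbb Z$. Using this comparator costs at most 2. Each coordinate takes at most $q=2T^2+1$ values.

### C.2 Gaussian exploration

Gaussian exploration matched to a smoothed Hessian goes back to [20, 7]. We need it in the following linear form. Here $\|\cdot\|_{L^4}$ is the norm of a random variable, and $\Lambda=4\sqrt{\log T}$.

**Lemma 3.** *Let $G:\mathbb R^r\to\mathbb R$ be convex with $T(\pi-1)\le G\le\pi+T(\pi-1)$ and minimum $G^*$. Let $1/T\le\theta\le1/r$. There is a nondegenerate Gaussian vector $Y$ with*
$$\mathbb EG(Y)\le G^*+\theta r,\qquad\|\pi(Y)\|_{L^4}\le C,$$
*and with the following property. For each $x\in\mathbb R^r$ there are $m\ge0$ and functions $w,\varphi$ of $Y$ such that $0\le w\le2$, $\mathbb Ew=1$, $\|\varphi\|_{L^4}\le C(m+\sqrt r)$, and*
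$$\mathbb E\big[w\,\big(g(Y)+\langle\nabla g(Y),x-Y\rangle\big)\big]=\mathbb E[\varphi\,g(Y)]\quad\text{for all Lipschitz }g,\tag{7}$$
$$\mathbb E[\varphi\,G(Y)]\ge G^*-3\theta r+\frac{\theta m}{2\Lambda}.\tag{8}$$

*Proof.* Let $W\sim\mathcal N(0,I_r)$. Minimize $\mathbb EG(\mu+QW)-\theta\log|\det Q|$ over $\mu$ and invertible $Q$. A minimizer exists because $G$ grows linearly. By strict convexity, the minimizer with $Q$ positive definite is unique, which also makes the choice measurable.

Put $Y=\mu+QW$ and $\hat G(W)=G(Y)$. The first-order conditions are
$$\mathbb E\nabla\hat G(W)=0,\qquad\mathbb E[\nabla\hat G(W)W^\top]=\theta I.\tag{9}$$
Convexity and (9) give $\mathbb E\hat G-G^*\le\theta r$. As $G^*\le1$, it follows that $\mathbb E\pi(Y)\le2$. Jensen's inequality and symmetry then give $\|\mu\|_\infty\le2$ and $\mathbb E\|QW\|_\infty\le2$. Equivalence of moments for norms of Gaussian vectors gives the bound on $\|\pi(Y)\|_{L^4}$.

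Write $x=\mu+mQu$ with $u$ a Euclidean unit vector, and let $W_u=\langle u,W\rangle$. Set $w=1+\chi(W_u)$, where $\chi(s)$ is $s/\Lambda$ clipped to $[-1,1]$. Gaussian integration by parts gives (7) with
$$\varphi=w\,(1+mW_u+r-\|W\|_2^2)-\chi'(W_u)(m-W_u),$$
which has the stated norm bound. Taking $g=G$,
$$\mathbb E[\varphi G]=\mathbb E[w\hat G]+m\,\mathbb E[w\,\partial_u\hat G]-\mathbb E[w\langle\nabla\hat G,W\rangle].$$

The first term is at least $G^*$.

For the second, conditioning on $W_u$ gives $\|Qu\|_\infty\mathbb E|W_u|\le2$, so $|\partial_u\hat G|\le3(T+1)$. By (9),
$$\Lambda\,\mathbb E[w\,\partial_u\hat G]\ge\theta-3(T+1)\,\mathbb E(|W_u|-\Lambda)_+\ge\theta-3(T+1)T^{-8}\ge\theta/2.$$

For the third, $\langle\nabla\hat G(W),W\rangle\ge\hat G(W)-\hat G(0)\ge G^*-\mathbb E\hat G\ge-\theta r$. So $\langle\nabla\hat G,W\rangle+\theta r$ is nonnegative with mean $2\theta r$. Since $w\le2$ and $\mathbb Ew=1$, we get $\mathbb E[w\langle\nabla\hat G,W\rangle]\le3\theta r$. ∎

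### C.3 The Bayesian algorithm

Let $\mathbb P_t$ and $\mathbb E_t$ condition on the history before round $t$. Define the nested sets
$$R_t=\{1\}\cup\{j:\mathbb P_s(j\in\mathcal I)\ge\tfrac12\text{ for some }s\le t\},\qquad r_t=|R_t|,$$
with $R_0=\emptyset$. These sets stay small:
$$\mathbb E\,r_T^{3/2}\le8\,\mathbb E\,k^{3/2},\qquad\mathbb E\big[\sqrt{r_T}\,k\big]\le2\,\mathbb E\,k^{3/2}.\tag{10}$$
To see this, let $n_t=|\mathcal I\cap(R_t\setminus R_{t-1})|$. Then $r_T\le1+2\sum_t\mathbb E_tn_t$ and $\sum_tn_t\le k$. For any $U\ge0$, the Hölder and Doob inequalities give
$$\mathbb E\Big[U\sum_t\mathbb E_tn_t\Big]\le\mathbb E\big[k\max_t\mathbb E_tU\big]\le\tfrac32\|k\|_{L^{3/2}}\|U\|_{L^3}.$$
So $\|r_T\|_{L^{3/2}}\le4\|k\|_{L^{3/2}}$, which implies (10).

Fix a round and write $R=R_t$, $r=r_t$. Let $Z$ have independent coordinates, indexed by $j\notin R$, with density $\varrho(z)=\frac{15}{16}(1-z^2)^2$ on $[-1,1]$. For $y\in\mathbb R^R$ we have $\pi(y,Z)=\pi(y)$. Put
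$$G(y)=\mathbb E_Z\,\mathbb E_t\,e_t(y,Z),\qquad\theta_i=2^i\sqrt{r/T}\quad(i\ge0).$$

If $\theta_0>1/r$, play arbitrarily. The regret of the round is then at most $1\le r^{3/2}/\sqrt T$, and we set the quantities $a$ and $u_t$ below to zero.

Otherwise, for each $i$ with $\theta_i\le1/r$, let $Y_i$ be given by Lemma 3. Choose each such $i\ge1$ with probability $2^{-i-1}$, and $i=0$ with the remaining probability. Play $(Y_i,Z)$, with independent parts. The expected loss is at most $G^*+C\theta_0r\log T$.

Let $\|\cdot\|_i$ be the $L^2$ norm under $(Y_i,Z)$, and $\|\cdot\|$ the $L^2$ norm under the mixture. Then
$$\|\cdot\|_i^2\le(2\theta_i/\theta_0)\,\|\cdot\|^2.\tag{11}$$

### C.4 The regret of one round

We use a full and a partial description of the optimum:
$$\Theta=(\mathcal I,x^*),\qquad\Xi=(k,x^*_R).$$
Let $H_\Theta=\mathbb E_t[H_t\mid\Theta]$, $H_\Xi=\mathbb E_t[H_t\mid\Xi]$ and $\bar H=\mathbb E_tH_t$. Define
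$$a=\|H_\Xi-\bar H\|,\qquad b^2=\mathbb E_t\big[\|H_\Theta-\mathbb E_ZH_\Theta\|^2\,\big|\,\Xi\big],\qquad u_t=\mathbb E_t\|H_\Theta-\bar H\|^2.$$
Define $a_i$ and $b_i$ likewise with $\|\cdot\|_i$. We claim that
$$\mathbb E_ta^2\le u_t,\qquad\mathbb E_tb^2\le3u_t.\tag{12}$$

The first bound is Jensen's inequality. For the second, take the orthogonal Hoeffding decomposition $H_\Theta=\sum_AH_\Theta^A$ in the coordinates of $Z$. If $A\neq\emptyset$, pick $j\in A$. Since $j\notin R$, with posterior probability at least $\frac12$ we have $j\notin\mathcal I$, and then $H_\Theta^A=0$. Hence $\|\bar H^A\|^2\le2\,\mathbb E_t\|H_\Theta^A-\bar H^A\|^2$, and so
$$\mathbb E_t\|H_\Theta^A\|^2\le3\,\mathbb E_t\|H_\Theta^A-\bar H^A\|^2.$$
Summing over nonempty $A$ proves (12).

It remains to bound $\Delta=G^*-\mathbb E_t[\tilde f_t(x^*)\mid\Xi]$, which is at most 1. Fix $i$ and apply Lemma 3 with $x=x_R^*$. The resulting $m,w,\varphi$ depend on $\Theta$ only through $\Xi$.

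The function $e_\Theta=\pi H_\Theta+T(\pi-1)$ is convex. At $(Y_i,Z)$, its partial derivatives outside $R\cup\mathcal I$ vanish almost surely. Average its tangent planes with weight $w$, and use (7) for each fixed $Z$:
$$e_\Theta(x^*)\ge\mathbb E[\varphi\,e_\Theta]+\sum_{j\in\mathcal I\setminus R}\mathbb E\big[w\,\partial_je_\Theta\,(x_j^*-Z_j)\big].$$
Here the expectations are over $(Y_i,Z)$.

Integration by parts turns the $j$-th summand into $\mathbb E[w\,e_\Theta\,\psi_j(Z_j)]$, where $\psi_j=((z-x_j^*)\varrho)'/\varrho$. Direct integration gives $\mathbb E\psi_j=0$ and $\mathbb E\psi_j^2\le16$. Since $\psi_j$ is centered, we may replace $e_\Theta$ by $\pi(H_\Theta-\mathbb E_ZH_\Theta)$. By independence and Cauchy–Schwarz, the sum is at least $-C\sqrt k\,\|H_\Theta-\mathbb E_ZH_\Theta\|_i$.

Now average over $\Theta$ given $\Xi$. The first term becomes $\mathbb E[\varphi G]+\mathbb E[\varphi\pi(H_\Xi-\bar H)]$. By (8) and Hölder's inequality, for an absolute constant $C_1$,
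$$\Delta\le3\theta_ir-\frac{\theta_im}{2\Lambda}+C_1(m+\sqrt r)\,a_i+C_1\sqrt k\,b_i.\tag{13}$$

Suppose $\Delta>5\theta_0(r+k)$, and take the largest $i$ with $5\theta_i(r+k)<\Delta$. Then $\theta_i\le1/r$ and $\Delta\le10\theta_i(r+k)$. If both $C_1a_i\le\theta_i/(2\Lambda)$ and $C_1b_i\le\theta_i\sqrt{r+k}$, then (13) gives $\Delta\le5\theta_i(r+k)$, a contradiction. Hence
$$\theta_i^2\le C\Big(\Lambda^2a_i^2+\frac{b_i^2}{r+k}\Big).$$
Using (11), we conclude that in all cases
$$\Delta\le5\theta_0(r+k)+\frac C{\theta_0}\big(\Lambda^2(r+k)\,a^2+b^2\big).$$

Substitute $\theta_0=\sqrt{r/T}$, use (12), and write $a_{(t)}$ for the value of $a$ in round $t$. The conditional expected regret of the round is at most
$$C\log T\left(\frac{r_t^{3/2}+\sqrt{r_t}\,\mathbb E_tk}{\sqrt T}+\sqrt{Tr_t}\,u_t+\sqrt T\,\mathbb E_t\Big[\mathbf 1_{\{k>r_t\}}\frac k{\sqrt{r_t}}\,a_{(t)}^2\Big]\right).\tag{14}$$

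### C.5 Summing over rounds

**First term.** By (10), its expected sum is at most $10\sqrt T\,\mathbb Ek^{3/2}$.

**Second term.** Let $h_t$ be the posterior entropy of $\Theta$. Then
$$h_t\le\log T+\log(Nq)\,\mathbb E_tk\le C\log T\;\mathbb E_tk.$$
Pinsker's inequality gives $2u_t\le h_t-\mathbb E_th_{t+1}$. The sequence $r_t$ is nondecreasing and known before round $t$. Summation by parts and (10) yield
$$2\,\mathbb E\sum_t\sqrt{r_t}\,u_t\le\mathbb E\sum_t(\sqrt{r_t}-\sqrt{r_{t-1}})\,h_t\le C\log T\;\mathbb E[\sqrt{r_T}\,k]\le C\log T\;\mathbb Ek^{3/2}.$$

**Third term.** Let $\ell_t(R)\ge0$ be minus the logarithm of the posterior probability of the realized value of $(k,x_R^*)$. Bayes' rule and Pinsker's inequality give
$$2a_{(t)}^2\le\mathbb E_t\big[\ell_t(R_t)-\ell_{t+1}(R_t)\,\big|\,k,x^*_{R_t}\big].$$
Enlarging the set adds a conditional entropy, so
$$\mathbb E_t\big[\ell_t(R_t)-\ell_t(R_{t-1})\,\big|\,k\big]\le(r_t-r_{t-1})\log q.$$
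Let $p_k$ be the prior probability of the value $k$, so that $\ell_1(\emptyset)=\log(1/p_k)$. The rounds with $r_t<2^{j+1}$ form an initial interval. Telescoping over it gives
$$\mathbb E\Big[\sum_t\mathbf 1_{\{r_t<2^{j+1}\}}\,2a_{(t)}^2\,\Big|\,k\Big]\le\log(1/p_k)+2^{j+1}\log q.$$
Multiply by $k2^{-j/2}$, sum over the $j\ge0$ with $2^j<k$, and take expectations:
$$\mathbb E\sum_t\mathbf 1_{\{k>r_t\}}\frac k{\sqrt{r_t}}\,a_{(t)}^2\le C\log T\;\mathbb Ek^{3/2}+C\,\mathbb E[k\log(1/p_k)].$$
Splitting at $p_k=T^{-4}$ and using $1\le k\le T$ bounds the last expectation by $C\log T\;\mathbb Ek$.

Inserting the three estimates into (14) proves (6), and hence Theorem 3. ∎

## D Proof of Proposition 2

Let $8\epsilon=(2B)^{-1/(k+1)}$ and $f_0(x)=\frac12+\epsilon\min\{0,x_1\}$. Pack $n\ge(8\epsilon)^{-k}$ disjoint open cubes of half-width $2\epsilon$, with centers $c_i$, into $[0,1]^k$. Define the $k$-sparse, 1-Lipschitz functions
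$$f_i(x)=\min\big\{f_0(x),\ \tfrac12-2\epsilon+\|x_{1:k}-c_i\|_\infty\big\}.$$
Each $f_i$ differs from $f_0$ only over cube $i$, and by at most $2\epsilon$.

Let $N_i$ count the queries over cube $i$. Under $f_0$ each such query has regret $\epsilon$, so some $i$ satisfies
$$\mathbb E_0N_i\le\frac B{\epsilon n}\le\frac1{16\epsilon^2}\le4(2T)^{2/3}\le\frac T8.$$
For this $i$, the relative entropy of the histories under $f_0$ and $f_i$ is at most $2\epsilon^2\,\mathbb E_0N_i\le\frac18$. The Markov and Pinsker inequalities give $\mathbb P_i(N_i\le T/2)\ge\frac34-\frac14=\frac12$.

Under $f_i$, every query outside cube $i$ has regret at least $\epsilon$. The expected regret is therefore at least $\epsilon T/4=T(2B)^{-1/(k+1)}/32$. ∎
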